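# Rate control with finite back-off: optimal transport, fairness and stability

Claude

*Autonomous unpublished manuscript*

This paper studies additive increase/multiplicative decrease on an arbitrary network when the decrease is not small: a congestion signal multiplies a flow's rate by a fixed factor $b$, as in TCP Reno, where $b=1/2$. Feedback is instantaneous throughout. Suppose that $1/2\le b<1$ and that signals strike flows one at a time, in proportion to their rates. We show that the mean-field model, with loss probabilities that add along routes and increase with load, converges to the solution of a network utility maximization problem from every initial distribution with finite third moments. The Lyapunov function is a weighted squared Wasserstein distance, and its decrease follows from a new inequality for the stationary law of TCP.

The inequality also applies to finite populations under hard capacity constraints. If each route carries at least $n$ flows, long-run throughputs are as good as the optimum for capacities reduced by a fraction $O(\sqrt{\log n}/n)$, uniformly over all networks. With Poisson arrivals of exponentially distributed files, the network is stable whenever every resource has load below its capacity. If signals may be synchronized, the sharp guarantee for a fixed population is a fraction $(1+b)/2$ of capacity.

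**Keywords:** congestion control, flow-level stability, Lyapunov function, mean-field limit, TCP, utility maximization, Wasserstein distance.

## Introduction

Kelly, Maulloo and Tan [1] explained the increase/decrease rules of Jacobson [2] and Chiu and Jain [3] as a distributed method of solving an optimization problem. Their global results concern differential equations, and they treat the discreteness of congestion signals as a small perturbation. The same approximation underlies later identifications of the utility function of TCP [4], [5].

The decrease made by TCP is not small, and averaging over many flows does not restore the differential equation. A flow's chance of losing a packet and the amount it then gives up are both proportional to its rate. The mean rate is therefore driven by the second moment, the second moment by the third, and so on. The state of a route is a whole distribution, carried by flows that each oscillate. We ask whether a network of such populations still finds the optimum.

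For one flow with a constant loss probability, the stationary law was found by Ott et al. [6] and Dumas et al. [7]. Rates of convergence were obtained by Chafaï et al. [8] and Bardet et al. [9]. Baccelli et al. [10] introduced a mean-field model of many flows at one buffer. Graham and Robert [11] established the mean-field limit for networks and described its equilibria by a fixed-point equation, studied for particular topologies in [12]. Coupling gives convergence for equations of this general type when the interaction is weak [13]. We know of no global convergence theorem for general networks and loss functions of arbitrary steepness. We prove one, for loss probabilities that add along routes and for $1/2\le b<1$.

Finite populations under hard capacity constraints have been studied as billiards [14], through products of matrices [15], and by competitive analysis [16]. We compare their throughputs with the optimum, with constants that do not depend on the network.

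The authors of [1] also asked about stability when the number of users varies randomly. Most answers assume that a fair allocation is reached instantly [17], [18], [19]. Lin et al. [20] removed this assumption for price-based algorithms. We remove it for the sawtooth dynamics themselves, when file sizes are exponential.

Two ideas are borrowed. Separating a network into passive sources and monotone resources is the approach of Wen and Arcak [21]. Differentiating the Wasserstein distance to equilibrium, where arbitrary pairs of solutions need not contract, is the approach of Bolley et al. [22] to diffusions. The main new step is the inequality that makes these ideas work for TCP.

The next section describes the models and results. We then prove the inequality and apply it to the mean-field model and to finite populations. Some examples follow, and we end with arrivals and departures and some open questions.

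## Outline of results

### The basic model

Let $J$ be a finite set of resources and $R$ a finite set of routes, each using a non-empty subset of $J$. Put $A_{jr}=1$ if $j\in r$, and $A_{jr}=0$ otherwise. Route $r$ carries $n_r$ flows. Flow $i$ has rate $X_i(t)$, and $x_r(t)$ is the total rate on route $r$.

A flow on route $r$ increases its rate linearly, with slope $a_r>0$. When it receives a congestion signal it *backs off* from $X_i$ to $bX_i$. Here $0<b<1$, and we write $\beta=1-b$. Distinct routes may use the same resources, so flows with different slopes may share a path.

Let $E_0,E_1,\dots$ be independent exponential variables of mean 2, and define

$$S=\Big(\sum_{k\ge0}b^{2k}E_k\Big)^{1/2},\qquad c=\frac1{\beta\,\mathbb ES},\qquad f(y)=c\,\mathbb P(y<S<y/b). \tag{1}$$

Then $f$ is a probability density with mean $c$; let $F$ be its distribution function. It is the stationary law of a flow that has unit slope and backs off with intensity equal to its rate [6], [7]. For $b=1/2$, $c\approx1.31$.

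With slope $a$ and back-off intensity $\lambda X$, the stationary law is $F$ scaled by $(a/\lambda)^{1/2}$. The mean total rate on route $r$ then satisfies $U_r'(x_r)=\lambda$, where

$$U_r(x_r)=-\frac{w_r}{x_r},\qquad w_r=c^2a_rn_r^2. \tag{2}$$

This is the utility function of minimum potential delay fairness [23].

### The mean-field model

Regard $n_r>0$ as the mass of flows on route $r$, and let $X_r(t)$ be the rate of a typical one. It has slope $a_r$ and backs off with intensity $\lambda_r(t)X_r(t)$, where

$$\lambda_r(t)=\sum_{j\in r}\mu_j(t),\qquad \mu_j(t)=p_j\big((Ax(t))_j\big),\qquad x_r(t)=n_r\,\mathbb EX_r(t). \tag{3}$$

Each $p_j$ is continuous, non-negative, non-decreasing and not identically zero. Existence, uniqueness and approximation by finite systems are treated in [11], under further regularity conditions. Our result applies to any solution whose initial laws have finite third moments.

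The strictly concave function

$$\mathcal U(x)=\sum_rU_r(x_r)-\sum_j\int_0^{(Ax)_j}p_j(y)\,dy \tag{4}$$

has a unique maximizer $x^*>0$. The corresponding prices $\mu_j^*$ and $\lambda_r^*$ satisfy $\lambda_r^*=w_r/(x_r^*)^2$. Put $s_r=x_r^*/(cn_r)=(a_r/\lambda_r^*)^{1/2}$, and let $G_r(t)$ be the law of $X_r(t)/s_r$.

Write $W_2$ for the quadratic Wasserstein distance, which is the $L^2$ distance between quantile functions. For $1/2\le b<1$, Theorem 2 shows that

$$\mathcal W(t)=\frac12\sum_r n_r\,W_2\big(G_r(t),F\big)^2 \tag{5}$$

decreases to zero.

The reason for this choice is that additive increase translates a distribution, and the derivative of $W_2^2/2$ under translation is a difference of means. Theorem 1 shows that back-off reduces $W_2^2/2$ at a rate governed by the same difference. The network then enters only through $\sum_r(\lambda_r-\lambda_r^*)(x_r-x_r^*)$, which is non-negative.

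### Finite populations

Now let the $n_r$ be positive integers, give resource $j$ a capacity $C_j>0$, and start from positive rates with $Ax\le C$. A *congestion event* occurs at $j$ when $(Ax)_j$ reaches $C_j$, and a non-empty set of flows through $j$ then backs off. If several resources are full, they are treated one at a time until none is full.

A feedback rule has *order* $\alpha\in\{1,2\}$ if, given the past, each flow $i$ through $j$ backs off with probability $\pi X_i^{\alpha-1}$. The factor $\pi$ may depend on the past but not on $i$, and the dependence between flows is arbitrary. Two cases correspond to the ways of directing signals considered in [1]:

- Under *joint feedback* all flows through $j$ back off. This has order 1.
- Under *individual feedback* exactly one does, flow $i$ being chosen with probability $X_i/C_j$. This has order 2.

For order 2 we use the utilities (2). For order 1 we use $U_r(x_r)=a_rn_r\log x_r$, which gives weighted proportional fairness. The benchmark is the following problem.

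$SYSTEM(U,A,C)$:

$$\text{maximize }\sum_rU_r(x_r)\quad\text{subject to } Ax\le C\quad\text{over } x>0.$$

A *throughput vector* $\bar x$ is any limit point of $t^{-1}\int_0^t\mathbb Ex(\tau)\,d\tau$ as $t\to\infty$. It is necessarily feasible. Say that it has *efficiency at least* $\theta$ if $\sum_rU_r(\bar x_r)$ is at least the optimal value of $SYSTEM(U,A,\theta C)$.

With individual feedback, $1/2\le b<1$ and at least $n$ flows on each route, the efficiency is at least $1-O(\sqrt{\log n}/n)$, with a constant depending only on $b$ (Theorem 3). With any rule of order 1 or 2, any $b$ and any population, it is at least $(1+b)/2$ (Theorem 4). The first error term is sharp up to a factor of order $\sqrt{\log n}$, and the second bound is attained.

### Arrivals and departures

Suppose finally that flows arrive as Poisson processes and leave after transferring exponentially distributed files. With individual feedback and $1/2\le b<1$, the number of flows has a bounded time-averaged second moment whenever the offered load at every resource is below its capacity (Theorem 5).

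## A transport inequality

This section concerns a single population. We write $\langle h\rangle=\int_0^\infty h(y)f(y)\,dy$.

### The stationary law

From (1), $S^2=E_0+b^2S'^2$, where $S'$ is a copy of $S$ independent of $E_0$. Conditioning on $S'$ shows that $S$ has density

$$y\,\mathbb P(bS'<y<S)=y\,\mathbb P(y<S<y/b)=yf(y)/c.$$

Hence $\langle y\rangle=c$, and

$$f(y)=\int_y^{y/b}sf(s)\,ds. \tag{6}$$

The density $f$ is positive on $(0,\infty)$, since $S$ has full support. Also $\mathbb Ee^{S^2/3}=\prod_k(1-2b^{2k}/3)^{-1}$ is finite, so $B=\langle e^{y^2/4}\rangle$ is finite.

Differentiating (6) gives $f'(y)\ge-yf(y)$, and so

$$f(y)\ge f(y_0)\,e^{-(y^2-y_0^2)/2}\qquad(y\ge y_0). \tag{7}$$

For $0<u<z<u/b$ define

$$k(u,z)=\int_{u/b}^{z/b}sf(s)\,ds.$$

We shall need the bounds

$$k(u,z)\le f(y)\qquad(z\le y\le u/b), \tag{8}$$

$$k(u,z)\le f(z)\,e^{-((u/b)^2-z^2)/2}. \tag{9}$$

To see these, let $h(y)=\int_y^{z/b}sf(s)\,ds$ on $[z,u/b]$. By (6), $k(u,z)=h(u/b)\le h(y)\le f(y)$, which is (8). Further, $h(z)=f(z)$ and $h'=-yf\le-yh$, which gives (9).

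### The inequality

Let $G$ be a distribution function on $[0,\infty)$, with left-continuous inverse $G^{-1}$. Define

$$g=G^{-1}\circ F,\qquad T=F^{-1}\circ G,\qquad v(y)=g(y)-y,\qquad \Delta(y)=\int_{by}^yv(u)\,du.$$

Thus $g$ is the non-decreasing map that carries $F$ to $G$, and $T(x)$ is the Lebesgue measure of $\{y>0:g(y)\le x\}$. Put

$$\mathcal D(G)=\tfrac12\langle y\Delta^2\rangle .$$

**Theorem 1** *Let $1/2\le b<1$, and let $G$ have mean $m$ and finite third moment. Then*

$$\int x\left(\int_{bx}^x\big(u-T(u)\big)\,du\right)dG(x)\ \ge\ m-c+\mathcal D(G). \tag{10}$$

*Moreover $\mathcal D(G)\ge(m-c)^2/(2c)$. The functional $\mathcal D$ is lower semicontinuous under weak convergence and vanishes only at $F$.*

**Proof.** Since $\int_0^y|v|\le y(g(y)+y)$, the moment assumption makes the integrals below absolutely convergent.

*Step 1: a pointwise bound.* The left side of (10) is $\langle gK\rangle$, where $K(y)=\int_{bg(y)}^{g(y)}(u-T(u))\,du$. The description of $T$ as a measure gives

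$$K(y)=\tfrac12(1-b^2)g(y)^2-yg(y)+\int_0^y\max\{bg(y),g(u)\}\,du.$$

Split the integral at $by$. Since $g(u)\ge bg(y)$ for $u>y$, we obtain

$$K(y)=\tfrac12(1-b^2)v(y)^2+\Delta(y)+\int_0^\infty\big[\pm(g(u)-bg(y))\big]^+du,$$

where the upper sign is taken for $u<by$ and the lower sign for $u>by$.

With $d=|u-by|$ we have $\pm(g(u)-bg(y))=\pm v(u)-d\mp bv(y)$. Therefore

$$\big[\pm(g(u)-bg(y))\big]^+\ge\big[\pm v(u)-d/\beta\big]^+-b\big[\pm v(y)-d/\beta\big]^+ .$$

The subtracted term has integral over $u$ at most $b\beta v(y)^2/2$.

For $0<t<|v(u)|$, let $I(u,t)$ be the open interval with endpoints $u/b$ and $(u+\beta t\operatorname{sgn}v(u))/b$. Then $[\pm v(u)-d/\beta]^+$ is the measure of the set of such $t$ for which $y\in I(u,t)$. As $1-b^2-b\beta=\beta$, it follows that

$$\langle gK\rangle\ge\frac\beta2\langle gv^2\rangle+\langle g\Delta\rangle+\int_0^\infty\Gamma(u)\,du, \tag{11}$$

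where

$$\Gamma(u)=\int_0^{|v(u)|}\int_{I(u,t)}g(y)f(y)\,dy\,dt\ \ge 0.$$

*Step 2: extracting a square.* By (6), $\langle y\Delta\rangle=\langle v\rangle=m-c$. With double integrals taken over $0<u<z<u/b$,

$$\langle v\Delta\rangle=\iint v(u)v(z)f(z)\,du\,dz,$$

$$\mathcal D(G)=\iint v(u)v(z)\int_z^{u/b}yf(y)\,dy\,du\,dz.$$

By (6) again, the two kernels differ by $k(u,z)$. Hence

$$\langle g\Delta\rangle=m-c+\mathcal D(G)+\iint k(u,z)v(u)v(z)\,du\,dz. \tag{12}$$

Only pairs at which $v$ has opposite signs contribute negatively to the last term. Let

$$Z(u)=\{z\in(u,u/b):v(u)v(z)<0\}.$$

We claim that for every $u$

$$|v(u)|\int_{Z(u)}k(u,z)|v(z)|\,dz\le\Gamma(u)+\frac12\int_{Z(u)}f(z)v(z)^2\,dz. \tag{13}$$

In proving this we may assume that $Z(u)$ is not empty.

*Step 3: the case $v(u)<0$.* Fix $0<t<|v(u)|$. Since $g\ge0$ we have $t<u$, so $I=I(u,t)$ lies in $(u,u/b)$. It has length $\beta t/b$ and right endpoint $u/b$. Write $g(y)=v(y)^++\min\{g(y),y\}$. By (8),

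$$\int_Iv^+f\ge\int_{Z(u)\cap I}k(u,z)v(z)\,dz.$$

If $z\in Z(u)\setminus I$ and $y\in I$, then $z\le y\le u/b$ and $g(y)\ge g(z)>z$. Thus $\min\{g(y),y\}\ge u$, and $f(y)\ge k(u,z)$ by (8). The set $Z(u)$ has measure at most $\beta u/b$. Reading an empty supremum as zero, we obtain

$$\int_I\min\{g(y),y\}f(y)\,dy\ge\frac{\beta tu}{b}\sup_{z\in Z(u)\setminus I}k(u,z)\ge t\int_{Z(u)\setminus I}k(u,z)\,dz.$$

Adding the two bounds,

$$\int_Igf\ge\int_{Z(u)}k(u,z)\big(v(z)-[v(z)-t]^+\big)\,dz.$$

Now integrate over $t$. Since $\int_0^\infty[v(z)-t]^+dt=v(z)^2/2$ and $k(u,z)\le f(z)$, this gives (13).

*Step 4: the case $v(u)>0$.* We have

$$v(u)\,k(u,z)\,|v(z)|\le\tfrac12f(z)v(z)^2+\tfrac12v(u)^2\,\frac{k(u,z)^2}{f(z)}.$$

It is therefore enough to show that

$$\int_{I(u,t)}gf\ge t\int_u^{u/b}\frac{k(u,z)^2}{f(z)}\,dz\qquad(0<t<v(u)). \tag{14}$$

This is the only place where $b\ge1/2$ is used.

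Put $y_0=u/b$. For $z=y_0-\sigma$ with $0<\sigma<\beta y_0$, we have $(y_0^2-z^2)/2\ge3y_0\sigma/4$. Bounding one factor $k$ by (8) and the other by (9),

$$\int_u^{u/b}\frac{k(u,z)^2}{f(z)}\,dz\le f(y_0)\int_0^{\beta y_0}e^{-3y_0\sigma/4}\,d\sigma. \tag{15}$$

Any $z\in Z(u)$ satisfies $g(u)\le g(z)<z<y_0$. Hence $t<\beta y_0\le\min\{u,y_0/2\}$. A point of $I(u,t)$ has the form $y=y_0+s$ with $0<s<\beta t/b\le y_0/2$. At such a point $g(y)\ge u+t$, and (7) gives $f(y)\ge f(y_0)e^{-5y_0s/4}$. Thus

$$\int_{I(u,t)}gf\ge(u+t)f(y_0)\int_0^{\beta t/b}e^{-5y_0s/4}\,ds\ge t\,f(y_0)\int_0^{\beta y_0}e^{-5y_0\sigma/8}\,d\sigma.$$

For the second inequality, substitute $s=\sigma t/(u+t)$ and use $t/(u+t)\le1/2$. Comparison with (15) proves (14), and so (13).

*Step 5: conclusion.* For fixed $z$, the set $\{u:z\in Z(u)\}$ has measure at most $\beta g(z)$. Indeed, if $v(z)>0$ it lies in $(bz,z)$, and $z<g(z)$. If $v(z)<0$, its members satisfy $bg(z)<bz<u<g(u)\le g(z)$. Integrating (13) over $u$ therefore gives

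$$-\iint k(u,z)v(u)v(z)\,du\,dz\le\int_0^\infty\Gamma(u)\,du+\frac\beta2\langle gv^2\rangle .$$

With (11) and (12), this proves (10).

By the Cauchy–Schwarz inequality, $(m-c)^2=\langle y\Delta\rangle^2\le2c\,\mathcal D(G)$. If $\mathcal D(G)=0$, then $\int_0^yv=\int_0^{b^\ell y}v$ for all $y$ and all integers $\ell\ge1$. Letting $\ell\to\infty$ shows that $v=0$ almost everywhere.

Finally, under weak convergence the maps $g$ converge almost everywhere, and by monotonicity they are uniformly bounded on bounded intervals. So $\Delta$ converges pointwise, and Fatou's lemma gives lower semicontinuity. □

### Finitely many flows

For $n\ge1$ let

$$y_k=F^{-1}\Big(\frac{k-1}n\Big)\quad(1\le k\le n),\qquad \varepsilon_n=1-\frac1{nc}\sum_{k=1}^ny_k,$$

so that $y_1=0$. Let $\bar y_k$ be the average of $F^{-1}$ over $((k-1)/n,k/n)$. Then $\sum_k\bar y_k=nc$ and $y_k\le\bar y_k$, while $\bar y_k\le y_{k+1}$ for $k<n$. Jensen's inequality gives $e^{\bar y_n^2/4}\le Bn$. Hence $\varepsilon_n\ge0$ and

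$$\max\{nc\,\varepsilon_n,\ y_n\}\le\bar y_n\le2\sqrt{\log(Bn)}. \tag{16}$$

Consider rates $X=(X_1,\dots,X_n)$, with sum $x$ and order statistics $X_{(1)}\le\dots\le X_{(n)}$. For a target total $\xi>0$ put $s=\xi/(nc)$ and

$$H(X;\xi)=\frac12\sum_{k=1}^n\big(X_{(k)}/s-y_k\big)^2. \tag{17}$$

Let $X^i$ be the vector obtained when flow $i$ backs off, and let $G^X$ be the empirical law of the numbers $X_i/s$.

**Lemma 1** *Let $1/2\le b<1$. While all rates increase with slope $a$,*

$$\frac{d}{dt}H=\frac{c^2an^2}{\xi^2}\big(x-(1-\varepsilon_n)\xi\big). \tag{18}$$

*Further,*

$$\sum_iX_i\big(H(X;\xi)-H(X^i;\xi)\big)\ \ge\ x-\xi+\frac\xi c\,\mathcal D(G^X)\ \ge\ x-\xi+\frac{(x-\xi)^2}{2\xi}. \tag{19}$$

**Proof.** A common increase preserves the order of the rates, and (18) follows by differentiation.

For (19), lower $X_i/s$ continuously to $bX_i/s$. At an intermediate level $u$ not occupied by another flow, its rank is $1+nG^X(u)$. The derivative of $H$ in this coordinate is thus $u-F^{-1}(G^X(u))=u-T(u)$. The left side of (19) is therefore $ns$ times the left side of (10) for $G=G^X$. Apply Theorem 1, with $ns=\xi/c$ and $m=cx/\xi$. □

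## The mean-field model

In this section we show that (5) is a Lyapunov function, and note two variants of the argument.

### Global stability

**Theorem 2** *Let $1/2\le b<1$. Along any solution of (3) whose initial laws have finite third moments, $\mathcal W(t)$ is non-increasing and tends to zero. In particular $x(t)$ converges to the maximizer of $\mathcal U$.*

**Proof.** Since $X_r(t)\le X_r(0)+a_rt$, third moments and prices are bounded on bounded time intervals. This justifies the uses of Dynkin's formula below.

Take $N$ independent copies of $X_r(\cdot)$, all driven by the deterministic function $\lambda_r(\cdot)$. Apply Lemma 1 with $\xi=Ncs_r$, noting that the coefficient in (18) is then $a_r/s_r^2=\lambda_r^*$. For $t_1<t_2$,

$$\frac{n_r}N\big(\mathbb EH(t_2)-\mathbb EH(t_1)\big)\le\int_{t_1}^{t_2}\Big(\varepsilon_N\lambda_r^*x_r^*-(\lambda_r-\lambda_r^*)(x_r-x_r^*)-\frac{\lambda_rx_r^*}{c}\,\mathbb E\mathcal D(G^X)\Big)dt.$$

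Now $2H/N$ is the squared $W_2$ distance from $G^X$ to the empirical law of $y_1,\dots,y_N$. The latter converges to $F$ in $W_2$, by dominated convergence of its quantile function. Since $G_r(t)$ has finite second moment, $G^X$ converges weakly to $G_r(t)$ almost surely and $\mathbb EW_2(G^X,G_r(t))^2\to0$ [24].

Let $N\to\infty$, use lower semicontinuity and Fatou's lemma, and sum over $r$. This gives

$$\mathcal W(t_2)-\mathcal W(t_1)\le-\int_{t_1}^{t_2}\Big(\sum_j(\mu_j-\mu_j^*)(Ax-Ax^*)_j+\sum_r\frac{\lambda_rx_r^*}c\,\mathcal D(G_r)\Big)dt. \tag{20}$$

Every summand is non-negative, because each $p_j$ is non-decreasing. So $\mathcal W$ is non-increasing and every summand is integrable over $[0,\infty)$.

It follows that second moments are bounded. Hence so are $x$, $\lambda$ and

$$\frac{dx_r}{dt}=n_r\big(a_r-\beta\lambda_r\mathbb EX_r^2\big).$$

Each term $(\mu_j-\mu_j^*)(Ax-Ax^*)_j$ is thus uniformly continuous as well as integrable, and so tends to zero. By continuity of $p_j$ this forces $\mu_j(t)\to\mu_j^*$. Therefore $\lambda_r(t)\to\lambda_r^*>0$, and (20) shows that

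$$\int_t^{t+1}\mathcal D(G_r(\tau))\,d\tau\to0.$$

The identity

$$\frac d{dt}\mathbb EX_r^2=2a_r\mathbb EX_r-(1-b^2)\lambda_r\mathbb EX_r^3$$

shows that $\int_t^{t+1}\mathbb EX_r^3\,d\tau$ stays bounded. We may therefore choose times $t_\ell\to\infty$ along which all third moments are bounded and $\sum_r\mathcal D(G_r(t_\ell))\to0$.

Along a subsequence each $G_r(t_\ell)$ converges weakly, and also in $W_2$ because third moments are bounded. By Theorem 1 each limit is $F$. Thus $\mathcal W$ tends to zero along a subsequence, and by monotonicity it tends to zero. □

### Variants

Prices may instead follow the dual law of [1],

$$\frac{d\mu_j}{dt}=\kappa_j\big((Ax)_j-q_j(\mu_j)\big),\qquad \mu_j(0)\ge0.$$

Here $\kappa_j>0$, and $q_j$ is a continuous increasing bijection of $[0,\infty)$. Take $p_j=q_j^{-1}$ in (4), and add $\sum_j(\mu_j-\mu_j^*)^2/(2\kappa_j)$ to $\mathcal W$. The first sum in (20) becomes $\sum_j(\mu_j-\mu_j^*)(q_j(\mu_j)-q_j(\mu_j^*))$, and the rest of the proof applies to the augmented function. Convergence thus holds for all positive gains $\kappa_j$.

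We may also keep the prices of (3) but let $x_r$ be the actual total rate of $n_r$ flows, which back off one at a time with intensities $\lambda_rX_i$. From any fixed initial state, Lemma 1 with $\xi=x_r^*$ gives

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\sum_r\frac{\lambda_r(x_r-x_r^*)^2}{2x_r^*}\,d\tau\le\sum_r\varepsilon_{n_r}\lambda_r^*x_r^* .$$

This bounds the fluctuations of the nonlinear system, with no dependence on the derivatives of the $p_j$.

## Finite populations

We turn to hard capacity constraints, and let $x^*$ solve $SYSTEM(U,A,C)$.

Suppose there are $N$ flows in all. At a congestion event at $j$, the largest flow through $j$ has rate at least $C_j/N$ and backs off with probability at least $1/N$. The total rate thus falls by at least $\beta C_j/N^2$ in conditional expectation. Since it rises only linearly between events, the expected number of events by time $t$ is $O(1+t)$.

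### Individual feedback

**Theorem 3** *Let $1/2\le b<1$ and $\varepsilon=\max_r\varepsilon_{n_r}<1/17$. Under individual feedback, every throughput vector has efficiency at least $1-17\varepsilon$.*

**Proof.** Pass to a sequence of times along which $\bar x$ and the following limits exist. Let $C_j\mu_j$ be the limiting expected number of events per unit time at $j$, and put $\lambda=A^T\mu$. Let $\nu_r$ be the limiting expected number of back-offs per unit time on route $r$. Each event causes exactly one back-off, so

$$\sum_r\lambda_rx_r\le\sum_j\mu_jC_j=\sum_r\nu_r\qquad\text{whenever }Ax\le C. \tag{21}$$

Fix $r$ and $\xi>0$, and consider the function (17) for the flows on route $r$. At an event at $j\in r$, the back-off falls on route $r$ with probability $x_r/C_j$. By (19), the conditional expected change in $H$ is at most $(\xi-x_r)/C_j$. Since $H\ge0$, averaging over time and using (18) gives

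$$\nu_r\le\xi\lambda_r+\frac{w_r}{\xi^2}\big(\bar x_r-(1-\varepsilon)\xi\big)\qquad(\xi>0). \tag{22}$$

Letting $\xi\to0$ shows that $\bar x_r>0$. Define

$$P_r=\frac{(1-\varepsilon)^2w_r}{\bar x_r},\qquad Q_r=\frac{\lambda_r\bar x_r}{1-\varepsilon},\qquad l_r=\sqrt{Q_r/P_r}.$$

The choice $\xi=2\bar x_r/((1-\varepsilon)(1+l_r))$ in (22) yields

$$\nu_r\le Q_r-P_r(1-l_r)^2\frac{1+3l_r}{4(1+l_r)}\le Q_r-\frac14\big(\sqrt{P_r}-\sqrt{Q_r}\big)^2.$$

Write $P=\sum_rP_r$, $Q=\sum_rQ_r$ and $V=\sum_r(\sqrt{P_r}-\sqrt{Q_r})^2$. By (21) with $x=\bar x$, we have $(1-\varepsilon)Q\le Q-V/4$. Thus $V\le4\varepsilon Q\le8\varepsilon(P+V)$, and so $V\le16\varepsilon P$.

By (21) with $x=x^*$, we have $\sum_r\lambda_rx_r^*\le Q$. The arithmetic–geometric mean inequality now gives

$$(1-\varepsilon)\sum_r\frac{w_r}{x_r^*}\ge\sum_r\Big(2\sqrt{(1-\varepsilon)w_r\lambda_r}-\lambda_rx_r^*\Big)\ge2\sum_r\sqrt{P_rQ_r}-Q=P-V.$$

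Hence

$$\sum_r\frac{w_r}{x_r^*}\ge(1-\varepsilon)(1-16\varepsilon)\sum_r\frac{w_r}{\bar x_r}\ge(1-17\varepsilon)\sum_r\frac{w_r}{\bar x_r}.$$

The optimal value of $SYSTEM(U,A,\theta C)$ is $-\theta^{-1}\sum_rw_r/x_r^*$, and the theorem follows. □

By (16), $\varepsilon=O(\sqrt{\log n}/n)$ when every $n_r\ge n$. The throughputs themselves are then close to optimal in a weighted mean-square sense, since the first-order condition at $x^*$ implies

$$\sum_r\frac{w_r}{\bar x_r}\Big(\frac{\bar x_r}{x_r^*}-1\Big)^2\le\sum_r\frac{w_r}{\bar x_r}-\sum_r\frac{w_r}{x_r^*}\le17\varepsilon\sum_r\frac{w_r}{\bar x_r}.$$

### Synchronized feedback

The next result is elementary and does not use Theorem 1. It extends to networks the observation of Altman et al. [25] that, for a given frequency of losses, periodic losses give a single flow its lowest throughput.

**Theorem 4** *For $0<b<1$ and any feedback rule of order 1 or 2, every throughput vector has efficiency at least $\theta=(1+b)/2$.*

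**Proof.** Let $\phi(z)=\log z$ for $\alpha=1$, and $\phi(z)=-1/z$ for $\alpha=2$. Up to a common positive factor and additive constants, $U_r(x_r)=a_rn_r\phi(x_r/n_r)$. Fix numbers $\sigma_r>0$, put $\xi_r=x_r^*/n_r$, and define the affine function

$$L_r(z)=\phi(\xi_r)-\phi(\sigma_r)-\phi'(\sigma_r)(z-\sigma_r).$$

By concavity, $L_r(z)\le\phi(\xi_r)-\phi(z)\le z^{-\alpha}(\xi_r-z)$.

At an event at $j$, sum $X_iL_r(X_i)$ over the flows that back off, where $r$ is the route of $i$ and rates are taken just before the event. The conditional expectation of this sum is at most $\pi((Ax^*)_j-C_j)\le0$.

Next sum over the back-offs of one flow up to time $t$. Since $X_i$ and $X_i^2$ remain bounded,

$$\beta\sum X_i=a_rt+O(1),\qquad(1-b^2)\sum X_i^2=2a_r\int_0^tX_i\,d\tau+O(1).$$

Taking expectations, summing over flows and passing to the limit, we obtain

$$\sum_ra_rn_r\,L_r\Big(\frac{\bar x_r}{\theta n_r}\Big)\le0.$$

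No $\bar x_r$ is zero, since $L_r(0)\to\infty$ as $\sigma_r\to0$. Choosing $\sigma_r=\bar x_r/(\theta n_r)$ gives $\sum_rU_r(x_r^*)\le\sum_rU_r(\bar x_r/\theta)$. For both utility functions this is equivalent to the assertion. □

## Examples

Two examples indicate how far the results can be improved.

### A single resource

Let one route with $n$ flows use one resource of capacity $C$, so that the best efficiency bound for $\bar x$ is $\bar x/C$. Under joint feedback the total rate rises repeatedly from $bC$ to $C$, and $\bar x/C=(1+b)/2$ for every $n$. For $n=1$ the same holds under individual feedback. Thus Theorem 4 is sharp for both orders: no network is worse than a single resource.

Under individual feedback with general $n$, let $d$ be the spare capacity just after an event. Given the past,

$$\mathbb Ed^2=\frac{\beta^2}C\sum_iX_i^3\ge\frac{\beta C}n\cdot\frac\beta C\sum_iX_i^2=\frac{\beta C}n\,\mathbb Ed.$$

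The next event occurs after time $d/(na)$, and the integral of spare capacity until then is $d^2/(2na)$. Hence $\bar x/C\le1-\beta/(2n)$. The error term in Theorem 3 is therefore sharp up to a factor of order $\sqrt{\log n}$.

### Two point masses

Start two populations at rates $z$ and $z+\delta$, with unit slope and unit price. In a short time $t$ the masses that back off differ by about $\delta t$, and this excess must be transported a distance of about $\beta z$. The squared $W_2$ distance thus has initial derivative $\beta^2z^2\delta+O(\delta^2)$, which is positive for small $\delta$.

So the dynamics are not a contraction in $W_2$, even at constant prices. Theorem 2 depends on one of the two laws being the stationary one, a fact that enters through (6).

## Arrivals and departures

Let flows arrive on route $r$ as a Poisson process of rate $\gamma_r>0$, independently for different routes. A flow starts at rate zero and leaves when it has transferred its file. File sizes are independent and exponential, with mean $\sigma_r$ on route $r$, so flow $i$ leaves with intensity $X_i/\sigma_r$. Capacities are enforced by individual feedback. Write $\rho_r=\gamma_r\sigma_r$.

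**Theorem 5** *Let $1/2\le b<1$, and suppose that $(A\rho)_j<C_j$ for every $j$. Then from any initial state with finitely many flows and $Ax\le C$,*

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\sum_rn_r(\tau)^2\,d\tau<\infty .$$

**Proof.** Choose $\xi$ with $\xi_r>\rho_r$ for all $r$ and $A\xi\le C$. Let $H_r$ be the function (17) for the flows currently on route $r$, with target $\xi_r$, and let $H_r=0$ if the route is empty. Put

$$\mathcal L=\sum_r\Big(H_r+\frac{c^2a_r\sigma_r}{3\xi_r^2}\,n_r^3\Big)\ \ge0.$$

Write $h(n)=(n+1)\sqrt{\log(n+2)}$. Implied constants below may depend on the network but not on its state.

At a congestion event at $j$, inequality (19) bounds the conditional expected change in $\mathcal L$ by $C_j^{-1}\sum(\xi_r-x_r)$, the sum being over non-empty routes through $j$. This is at most zero.

By (16) and (18), additive increase changes $H_r$ at rate

$$\frac{c^2a_rn_r^2}{\xi_r^2}(x_r-\xi_r)+O(h(n_r)).$$

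Arrivals occur at rate $\gamma_r$ and departures at the bounded rate $x_r/\sigma_r$. They give the cubic term a drift

$$\frac{c^2a_rn_r^2}{\xi_r^2}(\rho_r-x_r)+O(n_r+1).$$

It remains to bound their effect on $H_r$. Expand the square in (17), and use (16), the boundedness of $x_r$, and $\sum_ky_k^2\le n_r\langle y^2\rangle$. This gives

$$H_r=\frac{c^2n_r^2}{2\xi_r^2}\sum_{i\text{ on }r}X_i^2+O(h(n_r)).$$

A departure cannot increase the first term, and an arrival increases it by $O(n_r+1)$. Arrivals and departures thus contribute at most $O(h(n_r))$ to the drift of $H_r$.

On adding these contributions, the terms in $x_r$ cancel. Between congestion events the drift of $\mathcal L$ is at most

$$\sum_r\Big(-\frac{c^2a_r(\xi_r-\rho_r)}{\xi_r^2}\,n_r^2+O(h(n_r))\Big)\le M-\delta\sum_rn_r^2$$

for some constants $M$ and $\delta>0$.

Stop the process when the number of flows first exceeds $N$. Up to then $\mathcal L$ is bounded, and the expected number of events in a bounded time is finite. Dynkin's formula, followed by monotone convergence as $N\to\infty$, gives

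$$\delta\int_0^t\mathbb E\sum_rn_r^2\,d\tau\le\mathcal L(0)+Mt.$$

The theorem follows. □

If $(A\rho)_j>C_j$ for some $j$, then $\sum_{r:j\in r}\sigma_r\mathbb En_r(t)$ grows at rate at least $(A\rho)_j-C_j$ under any feasible allocation. Apart from its boundary, the stability region of Theorem 5 is therefore the largest possible.

## Concluding remarks

We have shown that the optimization view of congestion control survives a back-off as large as that of TCP, provided feedback is instantaneous. Under individual feedback the rates of single flows never settle, but in the mean-field limit their distributions do, and the total rates solve the network's problem. For finite populations the loss of efficiency vanishes as the number of flows per route grows, uniformly over networks. Synchronization costs at most a quarter of the capacity when rates are halved.

Several restrictions remain. We have not proved Theorem 1 for $b<1/2$, although only the estimate (14) would need replacing. Theorem 3 requires many flows on each route, and it would be valuable to require only that each flow be small relative to every resource it uses. Theorem 5 assumes exponential file sizes. Finally, feedback delays can produce oscillations even at one buffer [10]. The term $\mathcal D$ in (20) gives a margin of dissipation, and it is natural to ask how much delay this margin can absorb.
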